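\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sat}{\operatorname{sat}}

\title{Polynomially Many Arcs Suffice, and No Fixed Number Does,\\ for Sequential Energy-Optimal Coordination of\\ Automated Vehicles Under Time-Headway Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-optimal trajectories of connected and automated vehicles (CAVs) are usually derived by piecing arcs together until no constraint is violated. Mahbub and Malikopoulos replaced this recursion by a finite list of cases, but left out the rear-end safety constraint. We treat the problem with speed, control and time-headway constraints together. The CAVs are double integrators with common limits, plan one after another, and hold their speed after the control zone. If their problems are feasible, then a CAV that finds $M$ vehicles ahead of it in its lane of the zone needs at most $M(\theta+11)+3$ safety arcs, where $\theta$ is its travel time divided by the smallest headway. It needs $O(1+M(\theta+1))$ arcs in all, with at most one at each speed limit and at most one at maximum acceleration. No constraint qualification is required. Conversely, for every $M$ there is an instance, with a long control zone, that requires $M$ safety arcs. Hence no finite list of arc sequences covers the full problem.
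\end{abstract}

\section{Introduction}

\subsection{Motivation}
A connected and automated vehicle (CAV) approaching a signal-free intersection is given a time at which to cross, and it seeks the least costly way to arrive on time. The analytical approach builds the optimal trajectory from arcs, on each of which one constraint, or none, determines the control. To use this approach with a guarantee, one must know beforehand which arcs can occur and how many. This is understood for a CAV that is alone in its lane. In dense traffic, however, each CAV is obstructed by a trajectory that is itself the solution of a constrained problem. The question is how the complexity of the solution accumulates along the queue.

\subsection{Literature Review}
In the decentralized framework of \citet{MCZ}, an upper level assigns merging times and a lower level minimizes the control effort of each CAV. \citet{MM} studied the lower level with speed and control constraints. They showed that only six constrained cases can occur, and gave activation conditions and explicit junction times. \citet{TBM} completed this classification, in which every optimum has at most three arcs. Both papers leave the terminal speed free and omit the rear-end constraint from the optimization.

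The speed-dependent rear-end constraint was included by \citet{XC}, \citet{ZC} and \citet{MBC}, who derived the constrained arc and its junction conditions. \citet{ZC} note that constrained and unconstrained arcs may alternate, and work out the cases with one constrained arc behind an unconstrained leader. \citet{BM} derive arcs and junction conditions for general differentially flat systems. To our knowledge, none of these works bounds the number of arcs.

General theory does not supply such a bound. State constraints can produce infinitely many junctions \citep{Robbins}, and finiteness is commonly taken as a hypothesis; see \citet{HSV} and \citet{BH}.

\subsection{Objectives and Contributions of the Paper}
Our objective is to determine a priori the activation structure of the low-level problem with all its constraints. We assume common speed and control limits, positive time headways, constant speed after the control zone, and feasibility. The contributions are as follows.
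\begin{enumerate}
\item Behind a piecewise analytic leader that obeys the limits, the optimum needs at most one arc at each speed limit and one at maximum acceleration. If the jerk of the leader rises $R$ times, it needs at most $R+3$ safety arcs (Theorem~\ref{th:one}).
\item The number of rises grows by a bounded amount from one CAV to the next, the bound depending only on the ratio of horizon to headway (Theorem~\ref{th:rise}). This gives a polynomial bound on the number of arcs throughout the queue (Theorem~\ref{th:queue}).
\item The optimum has an explicit description of polynomial size. It is also the solution of one finite-dimensional convex program that can be set up before any junction is known (Corollaries~\ref{co:form} and~\ref{co:convex}).
\item If the control zone is long enough, the $n$th CAV can require $n-1$ safety arcs, even for identical CAVs that never reach a speed or control limit (Theorem~\ref{th:lower}).
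\end{enumerate}

\subsection{Comparison With Related Work}
First, unlike \citet{MM} and \citet{TBM}, we keep the constraint that couples the vehicles, and we allow the terminal speed to be prescribed. Second, unlike the constructions cited above for the rear-end constraint, we assume nothing about the set of times at which it is active. Third, our example shows that formulas with a single safety arc are insufficient from the third CAV on.

Several ingredients are known. The multipliers are those of the direct adjoining approach \citep{HSV}. Continuity of the control at first-order constraints is classical \citep{Hager}, and it was shown for this constraint by \citet{XC} and \citet{ZC}. Lemma~\ref{le:transfer} is a form of the variation-diminishing property of the exponential kernel \citep{Karlin}. The new step is to follow the oscillations of the jerk through the junctions, and through the intervals on which the safety constraint is inactive.

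\subsection{Organization of the Paper}
Section~\ref{s:form} states the problem. Section~\ref{s:analysis} proves the bounds, and Section~\ref{s:solution} describes the solution. Section~\ref{s:lower} constructs the example, and Section~\ref{s:end} lists what remains open. Two limit arguments are given in the Appendix.

\section{Problem Formulation}\label{s:form}
We take the merging times as given by an upper level that prevents lateral collisions. The lanes are then independent, so we consider one lane of a control zone of length $L$. Its CAVs are numbered $1,2,\dots$ in order of entry. CAV $i$ enters at time $t_i^0$ and must reach the merging zone at time $t_i^m>t_i^0$. Both sequences are nondecreasing.

\subsection{Modeling Framework}
The position, speed and acceleration of CAV $i$ satisfy
\begin{gather}
\dot p_i=v_i,\qquad \dot v_i=u_i,\label{e:dyn}\\
u_{\min}\le u_i\le u_{\max},\qquad v_{\min}\le v_i\le v_{\max},\label{e:box}\\
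p_{i-1}-p_i\ge\delta+\varphi_i v_i.\label{e:rear}
\end{gather}
Here $\delta\ge0$ is the standstill distance and $\varphi_i>0$ is the time headway. We place a fictitious CAV $0$, moving at a constant admissible speed, so far ahead that \eqref{e:rear} does not restrict CAV $1$.

\begin{assumption}\label{a:1}
The limits are the same for all CAVs, with $u_{\min}<0<u_{\max}$ and $0\le v_{\min}<v_{\max}$.
\end{assumption}
\begin{assumption}\label{a:2}
We have $u_i(t)=0$ for $t>t_i^m$.
\end{assumption}
\begin{assumption}\label{a:3}
Problem \eqref{e:low} below is feasible for each CAV.
\end{assumption}
The first assumption is the homogeneity used by \citet{MM}. The second is the usual way to continue a leader that has left the zone \citep{XC}. The third only asks that a solution exist. In particular, a merging time may be the earliest one attainable.

\subsection{Low-level Optimal Control Problem}
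Given the trajectory of CAV $i-1$ and its own entry speed, CAV $i$ solves
\begin{equation}\label{e:low}
\min\ \frac12\int_{t_i^0}^{t_i^m}u_i^2\,dt
\quad\text{subject to \eqref{e:dyn}--\eqref{e:rear},}\quad
p_i(t_i^0)=0,\quad p_i(t_i^m)=L,\quad v_i(t_i^m)\in\mathcal V_i .
\end{equation}
The set $\mathcal V_i$ is a closed interval, so the terminal speed may be free or prescribed. The feasible controls form a closed convex subset of $L^2$. Hence the optimum exists and is unique.

To study one CAV we drop the index and work on an interval $[0,T]$. We write
\[
\psi=p_{i-1}-\delta,\qquad w=\dot\psi,\qquad f=\ddot\psi,\qquad g=\psi-p-\varphi v ,
\]
so that \eqref{e:rear} reads $g\ge0$. A function is \emph{piecewise analytic} if it has finitely many pieces, each of which extends analytically past its endpoints. Jumps are allowed. The leader is \emph{admissible} if $\psi\in C^1$, $f$ is piecewise analytic, and $w$ and $f$ obey the limits \eqref{e:box}.

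\emph{Problem P} is to minimize $\frac12\int_0^Tu^2\,dt$ subject to \eqref{e:dyn}, \eqref{e:box} and $g\ge0$, with $(p,v)$ given at both ends. The solution of \eqref{e:low}, restricted to any subinterval, solves P for its own end states.

\begin{definition}
An \emph{arc} is an interval of positive length of one of six types. On an \emph{unconstrained arc} $u$ is affine, and on a \emph{safety arc} $g\equiv0$. On a $u_{\min}$, $u_{\max}$, $v_{\min}$ or $v_{\max}$ arc the corresponding limit holds with equality. An arc of one type may also touch other constraints.
\end{definition}

Differentiating $g\equiv0$ twice shows that on a safety arc
\begin{equation}\label{e:lag}
\varphi\dot u=f-u .
\end{equation}
On all other arcs $u$ is affine.

We call P \emph{strict} if the leader obeys \eqref{e:box} with a positive margin, and some feasible trajectory satisfies \eqref{e:box} and $g\ge0$ with a positive margin. Let $\sat$ be the projection onto $[u_{\min},u_{\max}]$.

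\begin{lemma}\label{le:kkt}
If P is strict, then its solution is $u=\sat(q)$, where $q$ has bounded variation and
\begin{equation}\label{e:kkt}
dq=-\lambda\,dt+\varphi\,d\lambda+d\eta^+-d\eta^-\qquad\text{on }(0,T).
\end{equation}
The function $\lambda$ is nondecreasing, and $d\lambda$ is supported on $\{g=0\}$. The measures $\eta^+,\eta^-\ge0$ are supported on $\{v=v_{\max}\}$ and $\{v=v_{\min}\}$, respectively.
\end{lemma}
\begin{proof}
We minimize a convex function over the convex set $U$ of controls obeying the control limits. There are three affine inequalities in $C[0,T]$ and two scalar affine equalities. A feasible point satisfies the inequalities strictly, and the controls in $U$ reach a neighborhood of the terminal state. Under these conditions the convex multiplier theorem \citep[Chapter~8]{Luenberger} gives $\nu_1,\nu_2\in\mathbb R$ and finite measures $\mu,\eta^\pm\ge0$, supported on the active sets, such that $u$ minimizes over $U$
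\[
\frac12\int u^2dt-\int g\,d\mu+\int v\,d(\eta^+-\eta^-)+\nu_1p(T)+\nu_2v(T).
\]
Up to a constant this equals $\int(\frac12u^2-qu)\,dt$, where
\[
q(t)=-\int_{(t,T]}(s-t+\varphi)\,d\mu(s)-(\eta^+-\eta^-)\big((t,T]\big)-\nu_1(T-t)-\nu_2 .
\]
Hence $u=\sat(q)$, and \eqref{e:kkt} holds with $\lambda(t)=-\nu_1-\mu((t,T])$.
\end{proof}

\section{Analysis of the Constrained Optimal Control Problem}\label{s:analysis}
In the lemmas of this section the leader is admissible and P is strict. We also prove Theorems~\ref{th:one} and~\ref{th:rise} here for strict problems. Appendix~\ref{ap:limit} extends them to all feasible problems. If the limits \eqref{e:box} are dropped altogether, the same arguments apply with $u=q$ and $\eta^\pm=0$.

A \emph{contact time} is a time in $(0,T)$ at which $g=0$. An \emph{inactive interval} is a component of $\{t\in(0,T):g(t)>0\}$. A \emph{detachment} is an inactive interval both of whose endpoints are contact times. The multiplier $\lambda$ is constant on each inactive interval.

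\subsection{Conditions of Constraint Exclusion}
We first identify the constraints that cannot be active together.

\begin{lemma}\label{le:contact}
The control is continuous on $(0,T)$. At a contact time $t$,
\[
v+\varphi u=w,\qquad v_{\min}<v<v_{\max},\qquad u<u_{\max}.
\]
If moreover $u(t)=u_{\min}$, then $g>0$ immediately before $t$.
\end{lemma}
\begin{proof}
By \eqref{e:kkt}, an upward jump of $u$ at $t$ requires $g(t)=0$ or $v(t)=v_{\max}$. In the first case $\dot g(t-)\le0\le\dot g(t+)$, where $\dot g=w-v-\varphi u$. In the second, $u(t-)\ge0\ge u(t+)$. Both give $u(t+)\le u(t-)$. A downward jump requires $v(t)=v_{\min}$, which gives $u(t-)\le0\le u(t+)$. Thus $u$ is continuous.

It follows that $\dot g=0$ at contact times, and that $u=0$ when a speed limit is attained. If both occurred together, $w$ would equal that limit, contrary to strictness. Finally, for a contact time $t$ and $s<t$,
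\[
\dot g(s)=\int_s^t(u-f)\,d\tau+\varphi\big(u(t)-u(s)\big).
\]
If $u(t)=u_{\max}$, this is positive for $s$ near $t$, which gives the contradiction $g(s)<0$. If $u(t)=u_{\min}$, it is negative, so $g(s)>0$.
\end{proof}

\begin{lemma}\label{le:inactive}
On an inactive interval, $q$ is continuous and has slope $-\lambda$, except on at most one subinterval, where $q=u=0$. This subinterval is a $v_{\min}$ arc if $\lambda<0$, a $v_{\max}$ arc if $\lambda>0$, and is absent if $\lambda=0$. In addition, $u$ is nondecreasing on the whole initial interval $\{t:\lambda(t)\le0\}$.
\end{lemma}
\begin{proof}
Let $S$ be the subset of the inactive interval on which a speed limit is attained. Near $S$ we have $q=u$, and $q=0$ on $S$. Off $S$, $q$ has slope $-\lambda$. So $q$ is continuous, and it is constant if $\lambda=0$. If $\lambda\ne0$, no component of the complement of $S$ has both ends in $S$. Thus $S$ is connected. If it has positive length, then $d\eta^+-d\eta^-=\lambda\,dt$ on it, which identifies the limit attained.

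Where $\lambda\le0$ and $u\neq0$, \eqref{e:kkt} gives $dq\ge0$. A continuous function that is nondecreasing on each component of $\{u\ne0\}$ is nondecreasing.
\end{proof}

We call the subintervals in Lemma~\ref{le:inactive} \emph{speed arcs}. The next result bounds their number however often the safety constraint becomes active.

\begin{lemma}\label{le:exclusion}
(i) There is at most one $v_{\min}$ arc and at most one $v_{\max}$ arc, and they occur in this order.
(ii) The set $\{u=u_{\max}\}$ is empty or is an interval with an endpoint at $0$ or $T$.
(iii) At most one detachment begins with $u=u_{\min}$, and it begins at an isolated contact time.
\end{lemma}
\begin{proof}
(i) The order follows because $\lambda$ is nondecreasing. Two $v_{\min}$ arcs would have a contact time between them. Since $u$ is nondecreasing there and vanishes on both arcs, we would have $v=v_{\min}$ at that time. This contradicts Lemma~\ref{le:contact}.

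Suppose that a $v_{\max}$ arc ends at $d$ and that another follows. Its inactive interval ends at a contact time. Let $c$ be the first later time with $v=v_{\max}$, and put $a=q-\varphi\lambda$. On $(d,c)$ we have $\lambda>0$ and $\eta^+=0$, so $da\le0$ by \eqref{e:kkt}. Since $a(d)=-\varphi\lambda(d)<0$, we get $a<0$ on $(d,c)$.

Let $\alpha\in(d,c)$ be the last contact time before $c$. On $(\alpha,c)$ the control decreases from $u(\alpha)<u_{\max}$ to $0$, with $u=q$ and $\dot u=-\lambda$. Therefore $\frac{d}{dt}(v+\varphi u)=a<0$ there, and
\[
v_{\max}=(v+\varphi u)(c)<(v+\varphi u)(\alpha)=w(\alpha)<v_{\max},
\]
a contradiction.

(ii) A time with $u=u_{\max}$ lies in an inactive interval. The control is monotone there, so it equals $u_{\max}$ up to one endpoint. By Lemma~\ref{le:contact}, that endpoint is $0$ or $T$. Two separate intervals of this kind would force $\lambda>0$ on the first inactive interval and $\lambda<0$ on the last, which is impossible.

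(iii) Let $(\alpha,\beta)$ be a detachment with $u(\alpha)=u_{\min}$. If $\lambda\ge0$ on it, then $u\equiv u_{\min}$ and $\ddot g=f-u_{\min}>0$, so $g(\beta)>0$. Hence $\lambda<0$, and Lemma~\ref{le:inactive} gives $u\equiv u_{\min}$ on $(0,\alpha]$. Then $g$ is strictly convex on $(0,\alpha]$, and $\alpha$ is the first contact time.
\end{proof}

\subsection{Conditions of Constraint Activation}
The number of safety arcs is governed by the oscillation of the leader's jerk, which we now quantify.

\begin{definition}
Let $f$ be piecewise analytic. In the interior of its domain, its \emph{jerk} $J$ is $\dot f$ where $f$ is analytic, $+\infty$ at an upward jump of $f$, and $-\infty$ at a downward jump. Read from left to right, $J$ makes finitely many upward and downward \emph{moves}, each of which is a step or a strictly monotone stretch. A \emph{rise} is a maximal run of upward moves with no downward move in between. We write $R(f)$ for the number of rises.
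\end{definition}

Equivalently, $R(f)$ is the largest length $k$ of a \emph{zigzag}, that is, of a sequence of times $s_1<r_1<\dots<s_k<r_k$ with
\[
J(s_1)<J(r_1)>J(s_2)<\dots>J(s_k)<J(r_k).
\]
We call the $r_l$ its \emph{peaks}. From now on $J$ is the jerk of the leader and $j$ is that of the follower.

A detachment is \emph{exceptional} if it contains a speed arc or begins with $u=u_{\min}$. Otherwise it is \emph{ordinary}. By Lemma~\ref{le:exclusion}, at most three detachments are exceptional.

\begin{lemma}\label{le:detach}
On an ordinary detachment $(\alpha,\beta)$ put $h=f-q+\varphi\lambda$, so that $dh=df+\lambda\,dt$. There are times $\alpha<s<\tau<r<\beta$ with
\begin{equation}\label{e:pair}
h(\tau)<0,\qquad J(s)<-\lambda<J(r).
\end{equation}
Consequently, there are at most $R(f)$ ordinary detachments.
\end{lemma}
\begin{proof}
By Lemmas~\ref{le:inactive} and~\ref{le:exclusion}, the detachment is an unconstrained arc, which may be followed by a $u_{\min}$ arc if $\lambda>0$. On the first arc $\ddot g=h$. On the second, $h\ge f-u_{\min}=\ddot g>0$. Thus $h$ and $\ddot g$ have the same sign.

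The function $g$ is positive inside the detachment, and $g=\dot g=0$ at both ends. So $\dot g$ goes from zero to a positive value, then to a negative value, and then back to zero. Hence there are continuity points $t_1<\tau<t_3$ of $h$ with $h(t_1)>0$, $h(\tau)<0$ and $h(t_3)>0$. The decrease of $h$ gives $s\in(t_1,\tau)$, and its increase gives $r\in(\tau,t_3)$.

A later ordinary detachment has a multiplier $\lambda'\ge\lambda$, so its time $s'$ satisfies $J(s')<-\lambda'\le-\lambda<J(r)$. Any $k$ ordinary detachments therefore give a zigzag of length $k$.
\end{proof}

\begin{theorem}\label{th:one}
Let the leader be admissible, let $R=R(f)$, and let P be feasible. Then the optimal trajectory is a concatenation of at most $3R+17$ arcs, in which
\begin{enumerate}
\item[(i)] there are at most $R+3$ safety arcs;
\item[(ii)] there is at most one $v_{\min}$ arc and at most one $v_{\max}$ arc, in this order;
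\item[(iii)] there is at most one $u_{\max}$ arc, and it is the first or the last arc;
\item[(iv)] each $u_{\min}$ arc is the first arc, is the last arc, or ends at a contact time.
\end{enumerate}
If the limits \eqref{e:box} are dropped, at most $R+1$ safety arcs are needed.
\end{theorem}
\begin{proof}
There are at most $R+3$ detachments, so the set of contact times has at most $R+4$ components. If it has exactly $R+4$, then one is a point, by Lemma~\ref{le:exclusion}(iii). The components of positive length are the safety arcs, and their number $K$ is at most $R+3$. Without the limits every detachment is ordinary, so $K\le R+1$. Lemma~\ref{le:inactive} divides the inactive intervals into arcs, and Lemma~\ref{le:exclusion} gives (ii) and (iii).

Consider a maximal $u_{\min}$ arc that is neither first nor last. The control has decreased before it, so $\lambda>0$ from then on, and $u$ cannot increase on a later inactive interval. The arc is therefore followed by a safety arc. This proves (iv) and bounds the number of $u_{\min}$ arcs by $K+2$.

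For the same reason, two unconstrained arcs cannot meet at $u=u_{\min}$. At an isolated contact time with $u>u_{\min}$, the function $q=u$ is continuous, so $\lambda$ is continuous and the unconstrained arc continues unchanged. Hence every maximal unconstrained arc but the first follows a safety arc or a speed arc, and there are at most $K+3$ of them. The total is at most $K+(K+2)+3+(K+3)\le3R+17$.
\end{proof}

\subsection{Interdependence of Constraint Activation Along the Queue}
By Theorem~\ref{th:one} and \eqref{e:lag}, the optimal control is piecewise analytic. The follower is thus an admissible leader for the next CAV, and it remains to bound $R(u)$. A bound by a multiple of $R(f)$ would grow exponentially along the queue. To obtain an additive bound, we match the rises of $j$ with distinct rises of $J$.

\begin{lemma}\label{le:junction}
On a safety arc, $j\ge-\lambda$. The jerk $j$ makes no upward step at the right end of a safety arc, and no downward step at the left end of a component of the set of contact times.
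\end{lemma}
\begin{proof}
By Lemma~\ref{le:contact}, $u_{\min}<u<u_{\max}$ inside a safety arc and at its right end, if that end is before $T$. Near any contact time with this property, $q=u$, $\lambda$ is continuous, and \eqref{e:kkt} gives $j+\lambda=\varphi\dot\lambda\ge0$. Equality holds on the side of an adjacent inactive interval. This proves all the claims except at a left end $\beta$ with $u(\beta)=u_{\min}$. There $j(\beta-)\le0\le j(\beta+)$.
\end{proof}

\begin{lemma}\label{le:transfer}
Let $x<y$ lie in a safety arc, and write $j(x)=j(x+)$ and $j(y)=j(y-)$. If $j(y)>j(x)$, then $J(t)>j(y)$ for some $t\in(x,y)$. If $j(y)<j(x)$, then $J(t)<j(y)$ for some $t\in(x,y)$.
\end{lemma}
\begin{proof}
By \eqref{e:lag}, $\varphi\,dj=df-j\,dt$. Hence
\[
j(y)=e^{-(y-x)/\varphi}j(x)+\frac1\varphi\int_{(x,y)}e^{-(y-t)/\varphi}\,df(t).
\]
If $J\le j(y)$ on $(x,y)$, then $df\le j(y)\,dt$, and the formula gives $j(y)\le j(x)$. The other case is symmetric.
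\end{proof}

\begin{theorem}\label{th:rise}
Let the leader be admissible and let P be feasible. Then the optimal control satisfies
\[
R(u)\le R(f)+\min\{R(f),\,T/\varphi\}+10 .
\]
\end{theorem}
\begin{proof}
If there is no contact time, Lemma~\ref{le:inactive} gives $R(u)\le2$. Otherwise, let $C_1<\dots<C_Q$ be the components of the set of contact times. Let $G_l$ be the inactive interval before $C_l$, with multiplier $\lambda_l$, and let $G_{Q+1}$ be the one after $C_Q$. The intervals $G_1$ and $G_{Q+1}$ may be empty, and $G_2,\dots,G_Q$ are the detachments. Let $N_l$ count the rises of $j$ that begin in the interior of $C_l$ after a downward move made in that interior.

\emph{Step 1: rises of the follower.} Consider the moves of $j$ on $G_l\cup C_l$, and suppose first that $G_l$ has no speed arc. On $G_l$ the jerk takes the successive values $0,-\lambda_l,0$, some of which may be missing. The last value belongs to a $u_{\min}$ arc, by Lemma~\ref{le:contact}, so the step to it is upward. By Lemma~\ref{le:junction}, there is no downward step on entering $C_l$ and no upward step on leaving a safety arc. Hence these moves contain at most $1+N_l$ rises. Similarly, $G_{Q+1}$ contains at most one rise if it has no speed arc.

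A speed arc inserts one upward and one downward step, so it adds at most one rise. There are at most two speed arcs. Therefore
\begin{equation}\label{e:up}
R(u)\le\sum_{l=1}^Q N_l+Q+3 .
\end{equation}

\emph{Step 2: rises of the leader during contact.} Let $N=N_l\ge1$. The interior of $C_l$ contains continuity points $x_0<y_1<x_1<\dots<y_N<x_N$ of $j$ with $j(x_{k-1})>j(y_k)<j(x_k)$. Lemma~\ref{le:transfer} gives $s_k\in(x_{k-1},y_k)$ and $r_k\in(y_k,x_k)$ with $J(s_k)<j(y_k)$ and $J(r_k)>j(x_k)$. These times form a zigzag $Z_l$ of length $N_l$ for $J$. By Lemma~\ref{le:junction},
\begin{equation}\label{e:ends}
J(s_1)<j(x_0),\qquad J(r_N)>-\lambda(x_N).
\end{equation}
If $N_l=0$, we let $Z_l$ be empty.

\emph{Step 3: short detachments.} Let $G_l=(\alpha,\beta)$ be ordinary, with $\beta-\alpha\le\varphi$ and $N_l\ge1$. Take $h$, $s$ and $\tau$ from Lemma~\ref{le:detach}. Put $E=j(\beta+)+\lambda_l$. Then $E\ge0$, because $j(\beta+)\ge j(\beta-)\ge-\lambda_l$. Continue $h$ across a possible jump of $f$ at $\beta$ by setting $h(\beta+)=f(\beta+)-q(\beta-)+\varphi\lambda_l$. Since $u(\beta)<u_{\max}$, we have $q(\beta-)\le u(\beta)$, and \eqref{e:lag} gives
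\[
h(\beta+)\ge f(\beta+)-u(\beta)+\varphi\lambda_l=\varphi E .
\]
If $J\le j(\beta+)$ held on $(\tau,\beta]$, we would have $h(\beta+)\le h(\tau)+(\beta-\tau)E<\varphi E$. So $J>j(\beta+)$ at some time in $(\tau,\beta]$. If $j(x_0)>j(\beta+)$, then Lemma~\ref{le:transfer} also gives $J>j(x_0)$ at some time in $(\beta,x_0)$. In either case there is $r_0\in(\tau,x_0)$ with
\[
J(r_0)>\max\{j(x_0),\,-\lambda_l\}.
\]
By \eqref{e:pair} and \eqref{e:ends}, the pair $(s,r_0)$ followed by $Z_l$ is a zigzag of length $N_l+1$.

\emph{Step 4: concatenation.} Two consecutive zigzags can always be joined at the loss of one unit of length. To do so, delete the first time of the second zigzag and the lower of the two peaks next to it. The last peak of the result is at least as high as that of the second zigzag.

We build one zigzag for $J$ by treating $l=1,\dots,Q$ in turn, starting with $Z_1$.
\begin{itemize}
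\item If $G_l$ is exceptional, we join $Z_l$, losing at most one.
\item If Step 3 applies to $G_l$, we append the zigzag of length $N_l+1$ found there.
\item For any other ordinary $G_l$, we append the pair $(s,r)$ of \eqref{e:pair} and then join $Z_l$. This loses at most one, and it loses nothing if $N_l=0$.
\end{itemize}
By \eqref{e:pair}, \eqref{e:ends} and the monotonicity of $\lambda$, the value of $J$ at the current last peak always exceeds $-\lambda$ on every later detachment. Each appended zigzag starts with $J(s)<-\lambda_l$, so appending it loses nothing.

Let $e\le3$ be the number of exceptional detachments, and let $\ell$ be the number of ordinary detachments longer than $\varphi$. We have shown that
\[
R(f)\ge\sum_{l=1}^Q N_l+(Q-1-e)-e-\ell .
\]
With \eqref{e:up} this gives $R(u)\le R(f)+\ell+2e+4$. Finally, $\ell\le T/\varphi$, and $\ell\le R(f)$ by Lemma~\ref{le:detach}.
\end{proof}

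We can now state the main result. Its bound depends only on quantities known when the CAV enters the control zone.

\begin{theorem}\label{th:queue}
Let Assumptions~\ref{a:1}--\ref{a:3} hold. Let $M$ be the number of CAVs $i<n$ with $t_i^m>t_n^0$, and put
\[
\theta=\frac{t_n^m-t_n^0}{\min_{n-M\le i\le n}\varphi_i},\qquad
B=\min\big\{M(\theta+11),\ 11(2^M-1)\big\}.
\]
Then the optimal trajectory of CAV $n$ is a concatenation of at most $3B+17$ arcs. At most $B+3$ of them are safety arcs, and statements (ii)--(iv) of Theorem~\ref{th:one} hold.
\end{theorem}
\begin{proof}
Let $I=[t_n^0,t_n^m]$, and let $R_i$ be the number of rises of $u_i$ on $I$. CAV $n-M-1$ has constant speed on $I$, so it is admissible and $R_{n-M-1}=0$. For $i=n-M,\dots,n-1$ in turn, the restriction of $u_i$ to $[t_n^0,t_i^m]\subset I$ solves P behind an admissible leader. So CAV $i$ is admissible on $I$, and Theorem~\ref{th:rise} applies.

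Continuing $u_i$ by zero adds at most one rise, because only the last peak of a zigzag can lie at or after $t_i^m$. Thus
\[
R_i\le R_{i-1}+\min\{R_{i-1},\theta\}+11 .
\]
After $M$ steps we get $R_{n-1}\le B$. Theorem~\ref{th:one} completes the proof.
\end{proof}

\begin{remark}
For a common headway $\varphi$ with $\delta+\varphi v_{\min}>0$, constraint \eqref{e:rear} gives $M\le L/(\delta+\varphi v_{\min})$. The bound is then uniform over an infinite stream of CAVs with bounded travel times.
\end{remark}

\section{Analytical Solution of the Constrained Optimal Control Problem}\label{s:solution}
A safety arc inherits the junctions of the vehicles ahead, so it may need several formulas. Their total number is also polynomial.

\begin{corollary}\label{co:form}
In the setting of Theorem~\ref{th:queue}, the horizon of CAV $n$ can be divided into at most $(M+1)(3B+17)$ intervals, on each of which
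\begin{equation}\label{e:formula}
u_n(t)=at+b+\sum_{\varphi}\pi_\varphi(t)\,e^{-t/\varphi}.
\end{equation}
The sum is over the distinct values among $\varphi_{n-M},\dots,\varphi_n$, the $\pi_\varphi$ are polynomials, and the formula has at most $M+3$ coefficients.
\end{corollary}
\begin{proof}
Cut the horizon at the right endpoints of the arcs of CAVs $n-M,\dots,n$. Each CAV contributes at most $3B+17$ points. Let $D=d/dt$. On each resulting interval, every one of these CAVs satisfies either $D^2u_i=0$ or $(1+\varphi_iD)u_i=u_{i-1}$. Also $u_{n-M-1}=0$. By induction, $u_n$ is annihilated by $D^2\prod_{i=n-M}^n(1+\varphi_iD)$, which has order $M+3$.
\end{proof}

A finite list of cases, as in \citet{MM}, remains valid locally. Cut $[t_n^0,t_n^m]$ at the end of every rise of the leader's jerk except the last. This gives $k\le\max\{B,1\}$ \emph{windows}, which depend only on the known trajectory of the leader. Let $W_l(\xi,\xi')$ be the optimal value of P on window $l$ with end states $\xi,\xi'\in\mathbb R^2$, and set it to $+\infty$ if P is infeasible.

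\begin{corollary}\label{co:convex}
In the setting of Theorem~\ref{th:queue}, each $W_l$ is convex. Whenever it is finite, it is attained by a trajectory with at most $20$ arcs, of which at most four are safety arcs. Problem \eqref{e:low} for CAV $n$ is equivalent to the convex program
\[
\min\ \sum_{l=1}^kW_l(\xi_{l-1},\xi_l)
\quad\text{subject to}\quad
\xi_0=\big(0,v_n(t_n^0)\big),\quad \xi_k\in\{L\}\times\mathcal V_n .
\]
\end{corollary}
\begin{proof}
The function $W_l$ is a partial minimum of a jointly convex problem. The leader has at most one rise in each window, so Theorem~\ref{th:one} applies with $R\le1$. A trajectory is feasible exactly when its restrictions to the windows are feasible and their end states agree. The cost is additive over the windows.
\end{proof}

\section{A Queue That Requires Many Safety Arcs}\label{s:lower}
We now show that no finite list covers whole trajectories. In the example, each of CAVs $2,\dots,n-1$ brakes, meets its safety constraint and stays on it. Each thereby adds a step to the acceleration that it passes on. CAV $n$ has to detach at every step.

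We use the following sufficient condition, in which $\varphi=0$ is allowed.

\begin{lemma}\label{le:suff}
Consider the problem with $p(0)$, $v(0)$ and $p(T)$ given and with free terminal speed. Let $u$ be feasible and absolutely continuous. Suppose that $du=-\lambda\,dt+\varphi\,d\lambda$, where $\lambda$ is bounded, nondecreasing, and constant on each inactive interval. Suppose also that either $u(T)=0$, or else $\varphi>0$, $u(T)\le0$ and $g(T)=0$. Then $u$ is optimal.
\end{lemma}
\begin{proof}
Let $p+z$ be feasible. Then $z(0)=\dot z(0)=z(T)=0$, and $z+\varphi\dot z\le0$ wherever $g=0$. Integrating by parts twice gives
\[
\int_0^Tu\,\ddot z\,dt=u(T)\dot z(T)-\int(z+\varphi\dot z)\,d\lambda\ge0 .
\]
The claim follows by convexity.
\end{proof}

\begin{theorem}\label{th:lower}
Fix $\varphi>0$, $\delta\ge0$ and limits as in Assumption~\ref{a:1}. For every $n\ge2$ there are a length $L$ and entry times, entry speeds and merging times for $n$ CAVs, all with headway $\varphi$ and free terminal speed, with the following properties. Assumptions~\ref{a:1}--\ref{a:3} hold, no constraint is active at entry, and no speed or control limit is ever attained. Every division of the optimal trajectory of CAV $n$ into arcs has at least $n-1$ safety arcs, separated by times at which the safety constraint is inactive.
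\end{theorem}
\begin{proof}
We first work in a rescaled time $s$, with a small headway $\varepsilon$ and without the limits. Primes denote derivatives in $s$.

\emph{Step 1: the leaders.} Let $\rho=3/5$. For $2\le i\le n-1$ put
\[
b_i=n-1-i+\tfrac34,\qquad d_i=16\rho^{\,n-1-i},\qquad \gamma_i(s)=\tfrac12d_i\,(b_i-s)_+^2 .
\]
Set $x_1=0$ and
\[
x_i(s)=\frac1\varepsilon\int_{-\infty}^se^{-(s-\sigma)/\varepsilon}\big(x_{i-1}-\gamma_i\big)(\sigma)\,d\sigma .
\]
Then $x_{i-1}-x_i-\varepsilon x_i'=\gamma_i\ge0$, and $x_i''$ is the same exponential average of $x_{i-1}''-d_i\mathbf 1_{\{s<b_i\}}$. By induction, $x_i''$ is continuous, nonpositive, nondecreasing, and constant for $s\le b_i$. On each of its pieces it is a constant plus a polynomial times $e^{-s/\varepsilon}$. As $\varepsilon\to0$, the function $x_{n-1}$ tends to $\psi_0=-\sum_i\gamma_i$ uniformly on compact sets.

\emph{Step 2: the last CAV with zero headway.} Define $\gamma$ on $[-1,n-1]$ as follows. On $[-1,0]$ let $\gamma(s)=\frac52s^2-5s^3$. For $0\le\sigma\le1$ let
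\[
\gamma(k+\sigma)=
\begin{cases}
\rho^k\big(\frac52\sigma^2-3\sigma^3+8(\sigma-\frac34)_+^2\big),&k=0,\dots,n-3,\\[2pt]
\rho^{k}\big(\frac52\sigma^2-\frac56\sigma^3\big),&k=n-2 .
\end{cases}
\]
For $\sigma\ge\frac34$, the first bracket equals $\frac32(1-\sigma)^2+3(1-\sigma)^3$. Hence $\gamma\ge0$, and $\gamma$ vanishes exactly at $0,1,\dots,n-2$. At these points $\gamma'=0$, and $\gamma''$ is continuous because $5\rho=3$.

Put $x^0=\psi_0-\gamma$. The jumps of $\psi_0''$ and $\gamma''$ at the points $b_i$ cancel. So $(x^0)''$ is continuous and piecewise affine, and it vanishes at $n-1$. Its slopes on the successive unit intervals are
\[
30,\quad 18,\quad 18\rho,\quad\dots,\quad18\rho^{\,n-3},\quad5\rho^{\,n-2}.
\]
They are positive and strictly decreasing. By Lemma~\ref{le:suff} with $\lambda=-(x^0)'''$, the function $x^0$ minimizes $\int_{-1}^{n-1}(x'')^2ds$ subject to $x\le\psi_0$ and to its own values of $x(-1)$, $x'(-1)$ and $x(n-1)$.

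\emph{Step 3: the last CAV with positive headway.} Let $x_n$ be the minimizer with the same three boundary values and the constraint
\[
g_\varepsilon:=x_{n-1}-x_n-\varepsilon x_n'\ge0 .
\]
Appendix~\ref{ap:conv} shows that $x_n$ exists for small $\varepsilon$ and solves a strict problem P. It also shows that $x_n\to x^0$ in $C^1$ and $g_\varepsilon\to\gamma$ uniformly.

For small $\varepsilon$, therefore, $g_\varepsilon>0$ at the half-integers and on $[n-\frac32,n-1]$. On this last interval $x_n$ is a cubic that converges to $x^0$. Thus $\lambda<0$ there, and so $\lambda<0$ everywhere.

Let $I_k=(k-\frac12,k+\frac12)$ for $0\le k\le n-2$. For small $\varepsilon$, $x_n$ is not a cubic on $I_k$, because $x^0$ is not. Since $q=u$ is continuous, isolated contact times do not change $\lambda$. Hence $I_k$ contains a safety arc, on which $x_n'''\ge-\lambda>0$ by Lemma~\ref{le:junction}. If $x_n''$ were affine on part of this arc, then \eqref{e:lag} would make $x_{n-1}''$ affine with positive slope there. Step 1 excludes this. Every division into arcs thus has a safety arc inside each of the $n-1$ intervals $I_k$.

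\emph{Step 4: physical units.} Fix $V\in(v_{\min},v_{\max})$ and put $H=\varphi+\delta/V$. Fix $\varepsilon$ so small that Step 3 applies and $\Delta=\varphi/\varepsilon$ exceeds $2nH$. For $\kappa>0$ put
\[
P_i(t)=Vt+(n-i)VH+\kappa\,x_i(t/\Delta)+c ,
\]
where $c$ is chosen so that $P_n(-\Delta)=0$. Then
\[
P_{i-1}-P_i-\delta-\varphi\dot P_i=\kappa\,(x_{i-1}-x_i-\varepsilon x_i').
\]
Set $t_n^0=-\Delta$, $t_n^m=(n-1)\Delta$, $L=P_n(t_n^m)$ and $t_*=(n-\frac32)\Delta$. For small $\kappa$, the limits hold strictly for $P_n$, and on $[-2\Delta,t_n^m]$ for each $P_i$ with $i<n$. Each such $P_i$ crosses $0$ at a time $t_i^0\in(-2\Delta,-\Delta)$ and crosses $L$ in $(t_*,t_n^m)$. We give CAV $i$ the entry speed $\dot P_i(t_i^0)$. No safety constraint is active at entry.

It remains to impose Assumption~\ref{a:2}. Let $p_1=P_1$, which has constant speed and is optimal up to the time $t_1^m$ at which it reaches $L$. For $i=2,\dots,n-1$ in turn, let $p_i=P_i$ up to $t_*$. After $t_*$, let CAV $i$ stay on its safety arc behind $p_{i-1}$ until it reaches $L$, which defines $t_i^m$. From then on it holds its speed. The exponential averaging of Step 1 shows inductively that $u_i$ is nondecreasing and that $\ddot P_i\le u_i\le0$. Hence $p_i\ge P_i$, $t_i^m<t_n^m$, and the limits still hold strictly.

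For these CAVs take $\lambda=0$ up to time $b_i\Delta$, and let $\varphi\dot\lambda=\lambda+\dot u_i$ afterwards. Then $\lambda$ is nondecreasing, and Lemma~\ref{le:suff} shows that $p_i$ is optimal.

Finally, replacing $P_{n-1}$ by $p_{n-1}$ relaxes the constraint of CAV $n$ only on $[t_*,t_n^m]$, where it held with a positive margin. By convexity, $P_n$ is still optimal, and Step 3 gives the claim.
\end{proof}

\begin{remark}
In Step 1 the jerk of $x_i$ is constant before $b_i$, and \eqref{e:lag} holds afterwards. As in Step 2 of the proof of Theorem~\ref{th:rise}, this gives $R(x_i'')\le R(x_{i-1}'')+1$. So $R(x_{n-1}'')\le n-2$, and the bound $R+1$ in the last sentence of Theorem~\ref{th:one} is attained for every $R$.
\end{remark}

\section{Concluding Remarks}\label{s:end}
Under Assumptions~\ref{a:1}--\ref{a:3}, we bounded a priori the arcs of the low-level problem with speed, control and time-headway constraints. Each speed limit and the acceleration limit still need at most one arc. The safety constraint can need as many arcs as there are vehicles ahead, so a finite list of cases exists only window by window. The whole solution nevertheless has a description of size polynomial in $M$ and $\theta$.

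Several questions remain. Our lower bound $M$ does not match the upper bound $B+3$, and we do not know whether a polynomial bound independent of $\theta$ holds. We prove no running-time bound for solving the program of Corollary~\ref{co:convex}. The analysis also uses the common limits and the sequential order of planning. It does not cover a follower whose limits are tighter than the motion of its leader, or the centralized minimization of the total energy.

\appendix
\section{Proof of Theorems~\ref{th:one} and~\ref{th:rise} Without Strictness}\label{ap:limit}
Let P be feasible, with solution $u$. For $\epsilon>0$, widen the four limits by $\epsilon$ and replace $\psi$ by $\psi+\epsilon$. The new problem has the same $f$. It is strict, because the leader and the original optimum both have margin $\epsilon$. The sign of $v_{\min}$ played no role in the proofs, so both theorems hold for its solution $u_\epsilon$.

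We have $\|u_\epsilon\|_{L^2}\le\|u\|_{L^2}$, and every weak limit of $u_\epsilon$ as $\epsilon\to0$ is feasible for P. By uniqueness, $u_\epsilon\to u$ in $L^2$, and the states converge uniformly.

The number of arcs is bounded independently of $\epsilon$. Pass to a sequence along which the list of arc types is constant and the junction times converge. Discard the arcs whose length tends to zero. On a remaining arc that is not a safety arc, the $u_\epsilon$ are affine and their coefficients converge, so the limit is an arc of the same type. On a remaining safety arc, $g\equiv0$ in the limit, and both $u_\epsilon=(w-v_\epsilon)/\varphi$ and $\dot u_\epsilon=(f-u_\epsilon)/\varphi$ converge. The counts and the order of the arcs pass to the limit, as does the condition $g=0$ at the end of a $u_{\min}$ arc. This proves Theorem~\ref{th:one}.

The same argument shows that $u_\epsilon\to u$ and $\dot u_\epsilon\to\dot u$ outside a finite set. Take a zigzag for the jerk of $u$. Its times with finite values can be moved off that set, and the values of $\dot u_\epsilon$ there converge. At a time with value $\pm\infty$ the function $u$ jumps. Since $u_\epsilon$ is continuous, $\dot u_\epsilon$ then takes arbitrarily large values of the same sign arbitrarily close to that time, once $\epsilon$ is small. Hence $u_\epsilon$ has a zigzag of the same length, and $R(u)\le R(u_\epsilon)$ for small $\epsilon$ in the sequence. This proves Theorem~\ref{th:rise}. \qed

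\section{Convergence in the Proof of Theorem~\ref{th:lower}}\label{ap:conv}
Let $\chi\ge0$ be smooth, compactly supported in $(-1,n-1)$, and equal to $1$ on $[-\frac12,n-\frac32]$. For $c>0$ we have $\gamma+c\chi>0$ on $[-1,n-1]$. Since $x_{n-1}\to\psi_0$ uniformly, $x^0-c\chi$ is feasible for the problem of Step 3 when $\varepsilon$ is small. Thus $x_n$ exists. Letting $\varepsilon\to0$ and then $c\to0$ gives
\[
\limsup_{\varepsilon\to0}\|x_n''\|_{L^2}\le\|(x^0)''\|_{L^2}.
\]
So every sequence $\varepsilon\to0$ has a subsequence along which $x_n$ converges weakly in $H^2$ and strongly in $C^1$. The limit satisfies $x\le\psi_0$ and the boundary conditions, and it costs no more than $x^0$. By uniqueness it equals $x^0$. Hence $x_n\to x^0$ in $C^1$ and $g_\varepsilon\to\gamma$ uniformly.

For small $\varepsilon$, the function $g_\varepsilon$ is therefore bounded away from zero outside $[-\frac12,n-\frac32]$. The trajectory $x_n-c\chi$ has the same end states as $x_n$, and its constraint function is $g_\varepsilon+c(\chi+\varepsilon\chi')$. This is positive on $[-1,n-1]$ for small $c>0$, so P is strict. \qed

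\end{document}
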